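# Satisfaction Paths in Finite Markov Games from One Fixed Point

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A satisfaction path is a sequence of joint strategy profiles along which no best-responding player changes strategy. Fu, Huang, Wang and Wang showed that in a discounted Markov game with finitely many players, states and actions, such a path leads from every stationary profile to a stationary equilibrium in finitely many steps. Their route passes through an auxiliary grouped game, analyticity of its payoffs, and equilibria of its sub-games. This paper proves the theorem directly from Kakutani's fixed point theorem, using only that regrets are continuous and that best-response sets are nonempty and convex. The existence of an equilibrium is not assumed. In the same games, the proof also gives $\epsilon$-satisfaction paths to $\epsilon$-equilibrium for every $\epsilon\ge 0$.

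## KEYWORDS

Multi-agent reinforcement learning; Satisfaction path; Markov game; Fixed point

## 1 INTRODUCTION

Agents in multi-agent reinforcement learning (MARL) revise their strategies repeatedly, and one wants the resulting sequence of profiles to reach an equilibrium [12]. Many revision rules hold an agent still while it is satisfied and let it explore otherwise [1, 4]. When being satisfied means playing a best response, the sequences these rules permit are called satisfaction paths, or satisficing paths [11]. Such a rule can reach an equilibrium only if some satisfaction path does.

Yongacoglu, Arslan and Yüksel [11] established the existence of these paths, for every tolerance $\epsilon\geq0$, in finite Markov games that are symmetric or have two players. Yongacoglu, Arslan, Pavel and Yüksel [10] treated all finite normal-form games with $\epsilon=0$ and left Markov games open. They enlarge the set of unsatisfied players until it is maximal, and then move those players to an equilibrium of their sub-game. The hard step is a density argument showing that this move upsets nobody else. Fu, Huang, Wang and Wang [3] developed an extremal argument of this kind for groups of players with analytic payoffs. By treating each player as a group of player–state pairs, they settled finite Markov games with $\epsilon=0$.

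In this work, we prove their Markov game theorem [3, Theorem 3] without an extremal or density argument. We modify the usual fixed point proof that equilibria exist [2, 7] so that every fixed point is reachable from the initial profile. Two ingredients are borrowed. Mixing a fixed starting profile with best responses is familiar from path-following algorithms [9]. Cutting off a map, and then showing that the cutoff is inactive at a fixed point, is standard in Leray–Schauder arguments [5]. What is new, to our knowledge, is a cutoff that encodes reachability, together with the resulting theorem for $\epsilon>0$ in all finite discounted Markov games.

## 2 PRELIMINARY

We describe a game by its regrets, as a tuple

$$G=(I,(S_i)_{i\in I},(r_i)_{i\in I}).$$

Here $I$ is a finite nonempty set of players, $S_i$ is the strategy set of player $i$, and $S=\prod_i S_i$. The regret $r_i:S\to[0,\infty)$ measures how much player $i$ can gain by deviating. For example, bounded payoffs $g_i$ give

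$$r_i(s)=\sup_{b\in S_i}g_i(b,s_{-i})-g_i(s).$$

Fix a tolerance $\epsilon\ge0$. It is dropped from the terminology when $\epsilon=0$.

**Definition 1.** *The set of best responses of player $i$ and the set of unsatisfied players at $s$ are*

$$BR_i(s)=\{b\in S_i\mid r_i(b,s_{-i})=0\},\qquad U(s)=\{i\in I\mid r_i(s)>\epsilon\}.$$

*The profile $s$ is an $\epsilon$-equilibrium if $U(s)=\emptyset$.*

**Definition 2.** *A finite sequence $(s^t)_{t=0}^T$, with $T\ge 0$, is an $\epsilon$-satisfaction path if $s_i^{t+1}=s_i^t$ whenever $t<T$ and $i\notin U(s^t)$. We then call $s^T$ reachable from $s^0$.*

We use the following classical result.

**Kakutani's theorem [6].** *Let $S$ be a nonempty compact convex subset of a Euclidean space. If a correspondence $\Phi$ from $S$ to $S$ has a closed graph and nonempty convex values, then $s\in\Phi(s)$ for some $s\in S$.*

## 3 SATISFACTION PATH THEORY

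**Theorem 1.** *Suppose that each $S_i$ is a nonempty compact convex subset of a Euclidean space, each $r_i$ is continuous, and each set $BR_i(s)$ is nonempty and convex. Then for every $\epsilon\ge0$ and every $\sigma\in S$, a finite $\epsilon$-satisfaction path leads from $\sigma$ to an $\epsilon$-equilibrium.*

*Proof.* For $J\subseteq I$, let

$$F_J=\{s\in S\mid s_i=\sigma_i\text{ for all }i\notin J\}.$$

Call $J$ *free* if every profile in $F_J$ is reachable from $\sigma$. The empty set is free, and so is every subset of a free set. The finite union $K=\bigcup_{J\text{ free}}F_J$ is nonempty and compact, and all its points are reachable.

Suppose that $K$ contains no $\epsilon$-equilibrium. By compactness there is $\delta>0$ such that

$$\max_{i\in I} r_i(s)\ge\epsilon+\delta\qquad\text{for all }s\in K.\tag{1}$$

Define a threshold and weights on $S$ by

$$\theta(s)=\max\Big(\{\epsilon\}\cup\Big\{\min_{j\in J}r_j(s)\ \Big|\ J\text{ not free}\Big\}\Big),\qquad w_i(s)=\min\Big\{1,\frac{(r_i(s)-\theta(s))^+}{\delta}\Big\},\tag{2}$$

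where $u^+=\max\{u,0\}$. These functions are continuous. Let

$$\Phi(s)=\prod_{i\in I}\Big((1-w_i(s))\,\sigma_i+w_i(s)\,BR_i(s)\Big).$$

The values of $\Phi$ are nonempty convex subsets of $S$. Its graph is closed, being a continuous image of the compact set $\{(s,b)\in S\times S\mid r_i(b_i,s_{-i})=0\text{ for all }i\}$. Kakutani's theorem gives a profile $s\in\Phi(s)$. Put

$$D=\{i\in I\mid r_i(s)>\theta(s)\}.$$

*Step 1: $s\in K$.* If $D$ were not free, it would be nonempty, and (2) would give $\theta(s)\ge\min_{j\in D}r_j(s)>\theta(s)$. So $D$ is free. For $i\notin D$ we have $w_i(s)=0$, and hence $s_i=\sigma_i$. Thus $s\in F_D\subseteq K$.

*Step 2: $\theta(s)=\epsilon$.* Since $D\subseteq U(s)$, the profile $s$ agrees with $\sigma$ outside $U(s)$. Every profile in $F_{U(s)}$ is therefore one permitted step from $s$. As $s$ is reachable, $U(s)$ is free. So every set that is not free contains a player outside $U(s)$, whose regret is at most $\epsilon$. By (2), $\theta(s)=\epsilon$.

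*Step 3: contradiction.* By Step 1 and (1), some player $i$ has $r_i(s)\ge\epsilon+\delta>0$. By Step 2, $w_i(s)=1$. Then $s_i\in BR_i(s)$, which means that $r_i(s)=0$. ∎

The proof of Theorem 1 has a simple reading. A player leaves its initial strategy only when its regret exceeds a common threshold. The threshold is raised just enough to make the set of players who leave free. At a fixed point all of these players are unsatisfied, so no raise turns out to be needed.

A finite discounted Markov game is a tuple

$$M=(I,X,(A_i)_{i\in I},P,(g_i)_{i\in I},(\gamma_i)_{i\in I}).$$

The player set $I$, the state set $X$ and the action sets $A_i$ are finite and nonempty. When the joint action $a$ is played in state $x$, player $i$ receives $g_i(x,a)$ and the next state is drawn from $P(\cdot\mid x,a)$. Player $i$ has its own discount factor $\gamma_i\in[0,1)$.

The stationary mixed strategies of player $i$ form the compact convex set $S_i=(\Delta A_i)^X$. Its value and regret are

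$$V_i(s;x)=\mathbb E_s\Big[\sum_{t\ge0}\gamma_i^t\,g_i(x^t,a^t)\ \Big|\ x^0=x\Big],$$

$$r_i(s)=\max_{x\in X,\ b\in S_i}\big(V_i(b,s_{-i};x)-V_i(s;x)\big).\tag{3}$$

Thus a player is satisfied when its strategy is $\epsilon$-optimal from every initial state, as in [11]. The next lemma is standard (see [8] and [11, Section 2]). Its proof is included for completeness.

**Lemma 1.** *In a finite discounted Markov game, each $r_i$ is continuous, and each $BR_i(s)$ is nonempty and convex.*

*Proof.* The expected payoff at each time is a polynomial in $s$, and the discounted series converges uniformly. So $V_i$ is continuous. Hence so is $r_i$, which is the maximum of a jointly continuous function over a fixed compact set.

Fix $i$ and $s_{-i}$. For $c\in A_i$, let $\bar g(x,c)$ and $\bar P(y\mid x,c)$ be the payoff and transition probability averaged over the opponents' actions. The Bellman operator of $(\bar g,\bar P)$ is a $\gamma_i$-contraction in the supremum norm. For its fixed point $v\in\mathbb R^X$, the function

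$$d(x,c)=v(x)-\bar g(x,c)-\gamma_i\sum_{y\in X}\bar P(y\mid x,c)\,v(y)$$

satisfies $\min_c d(x,c)=0$ at every $x$. For any strategy $b$ of player $i$, telescoping gives

$$v(x)-V_i(b,s_{-i};x)=\mathbb E_{(b,s_{-i})}\Big[\sum_{t\ge0}\gamma_i^t\,d(x^t,a_i^t)\ \Big|\ x^0=x\Big]\ \ge 0.\tag{4}$$

For stationary $b$, this vanishes at all $x$ exactly when each $b(x)$ is supported on the nonempty set $Z(x)=\{c\mid d(x,c)=0\}$. Necessity follows from the term $t=0$. So $v$ is the optimal value and $BR_i(s)=\prod_x\Delta Z(x)$, which is nonempty and convex. ∎

Equation (4) also holds for history-dependent $b$, so allowing such deviations in (3) would not change the regret.

**Theorem 2.** *In a finite discounted Markov game, for every $\epsilon\ge0$ and every stationary mixed profile $\sigma$, there is a finite $\epsilon$-satisfaction path $(s^t)_{t=0}^T$ of stationary mixed profiles such that $s^0=\sigma$ and $s^T$ is an $\epsilon$-equilibrium.*

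*Proof.* By Lemma 1, the regrets (3) satisfy the hypotheses of Theorem 1. ∎

The case $\epsilon=0$ is [3, Theorem 3]. The route described in [3] requires the following:

1. a reduction to a grouped game of player–state pairs;
2. analyticity of the values;
3. a characterization of the local minima of the number of satisfied groups;
4. an equilibrium in every sub-game.

The last item alone is Fink's existence theorem [2], whose usual proof consists of Lemma 1 and Kakutani's theorem. The proof above uses only those two tools, and the threshold (2) replaces the first three items. It also treats all tolerances at once. For $\epsilon>0$ the earlier density argument is unavailable, because every player is satisfied on a whole neighborhood of an exact equilibrium.

The intermediate result [3, Theorem 2] allows non-convex best-response sets, so Theorem 1 does not contain it. Markov games no longer need it, but we record a short direct proof. This proof condenses the extremal method of [3, 10] and is not a new approach.

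Let the players be partitioned into groups. Call a group unsatisfied if at least one of its members is not best responding. In a *grouped satisfaction path*, only members of unsatisfied groups may change strategy. A *sub-game* is played by a union of groups while all other strategies are held fixed.

**Proposition 1 ([3, Theorem 2]).** *Let $I$ be finite and let each $S_i$ be a compact convex subset of a topological vector space. Suppose that each payoff $g_i$ is continuous and is real-analytic along every segment in $S$, and that every sub-game has an equilibrium. Then a finite grouped satisfaction path leads from any profile to an equilibrium.*

*Proof.* Among the profiles reachable by grouped paths, choose $s$ with the most unsatisfied groups. Let $J$ be the union of these groups. If $J$ is empty we are done. Otherwise put $F=\{z\in S\mid z_{-J}=s_{-J}\}$, all of whose points are one step from $s$. Let $O_i$ be the set of points of $F$ at which player $i$ is not best responding. It is open in $F$, since a profitable deviation stays profitable nearby.

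If $s\in O_i$, then $O_i$ is dense in $F$. To see this, let $s'\in F$ arise from $s$ by a profitable deviation of $i$, and let $z\in F$. The profiles $(1-\lambda)z+\lambda s$ and $(1-\lambda)z+\lambda s'$ differ only in coordinate $i$. The difference of their payoffs to $i$ is analytic in $\lambda$ and nonzero at $\lambda=1$, so it is nonzero for arbitrarily small $\lambda>0$. For such $\lambda$ the worse of the two profiles lies in $O_i$, and both tend to $z$ as $\lambda\to0$.

Let $e\in F$ be an equilibrium of the sub-game of $J$. If $e\in O_j$ for some $j$, then $j\notin J$. The nonempty open set $O_j$ then meets the intersection of the finitely many dense open sets $O_i$ that contain $s$. A common point is reachable and has more unsatisfied groups than $s$, a contradiction. So $e$ is a reachable equilibrium of the whole game. ∎

## 4 CONCLUSION

With finitely many players, three conditions guarantee a finite $\epsilon$-satisfaction path from every profile to an $\epsilon$-equilibrium, for every $\epsilon\ge0$: *a*) compact convex Euclidean strategy sets, *b*) continuous regrets, and *c*) nonempty convex best-response sets. Finite discounted Markov games meet all three in stationary mixed strategies. Their satisfaction paths therefore follow from the same facts that give their equilibria. As in [3, Theorem 3], the result asserts that a finite path exists and does not supply a learning rule that finds one.
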